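# Mean Field Variational Bayes for Shrinkage Priors as Exact Inference under Random Truncation

Claude

*Autonomous unpublished manuscript*

SUMMARY

Fully factorized variational algorithms for the Horseshoe and Normal-Exponential-Gamma distributions approximate the intended prior poorly. We show that they treat a different prior exactly. For the Gamma–Gamma representation of the Horseshoe, the optimized lower bound on the density $p(x)$ is identically $p(x,\,b<T)$, where $b$ is the local precision and $T$ is an independent random threshold. The variational mean of $b$ is $E(b\mid x,\,b<T)$. A corresponding identity, with one threshold per level, holds for Gamma chains of every depth and with arbitrary shape parameters. For Inverse-Gamma–Gamma representations the event becomes $b>T$. Such a threshold exists if and only if the Inverse-Gamma shape is at most one, so the Normal-Exponential-Gamma distribution is the boundary case. For the Generalized Double Pareto distribution we prove only that the bound is a multiple of a normal scale mixture density. The truncation identities carry over to regression with any design and likelihood.

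*Keywords:* Evidence lower bound; generalized gamma convolution; Horseshoe distribution; Marchenko–Pastur law; Normal-Exponential-Gamma distribution; Stieltjes function.

## 1 Introduction

This article identifies the prior that a fully factorized mean field variational Bayes (MFVB) algorithm actually fits when a shrinkage prior is written as a conjugate hierarchy. There are two findings. First, for the hierarchies of Sections 2.1–2.3, the optimized lower bound is proportional to a genuine normal scale mixture density. Second, in the Horseshoe and Normal-Exponential-Gamma (NEG) cases, it is the intended prior restricted to an event. The local Kullback–Leibler error is then minus the logarithm of that event's posterior probability.

The question comes from Neville, Ormerod & Wand (2014). Their Model II has a single auxiliary precision $b$ per variable and requires special functions. Their Model III adds a second auxiliary variable $c$ and imposes $q(b,c)=q(b)q(c)$. For the Horseshoe, they observed that this replaces a ratio involving the exponential integral by

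$$g^{\rm III}(G)=\sqrt{\tfrac1G+\tfrac14}-\tfrac12 .$$

They traced the resulting errors to a posterior correlation that tends to one. Our starting point is the identity

$$g^{\rm III}(G)=\int_0^4\frac1{G+z}\,\frac{\sqrt{z(4-z)}}{2\pi z}\,dz. \tag{1}$$

Thus $g^{\rm III}$ is the Stieltjes transform of the Marchenko–Pastur law. Exact updates for a large class of priors are also Stieltjes transforms. Is Model III, then, Model II for some other prior, and how is that prior related to the intended one?

Algorithms of Model III type appear in Armagan, Dunson & Clyde (2011). Han, Liao, Dunson & Carin (2016) compare the mean field Horseshoe bound numerically with bounds from richer families. Reading a variational method through an implied penalty is familiar from Palmer *et al.* (2006) and Wipf, Rao & Nagarajan (2011). However, general variational arguments show only that the bound is a supremum of Gaussian kernels lying below $p(x)$. Such a supremum need not be a mixture, and an inequality between mixtures does not order their mixing measures. We know of no earlier representation of these bounds by conditioning.

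The proofs use generalized gamma convolutions (Bondesson, 1992). Our mean field recursion is the equation of Marchenko & Pastur (1967). The analytic properties of its solution are essentially known (Silverstein & Choi, 1995), and obtaining them by iteration is in the spirit of Belinschi & Bercovici (2007). Letac (2022) and Yahata (2026) study the related question of when a Legendre transform is a log-Laplace transform. The main new steps here are two monotonicity results, which compare the implied mixing density with the true one.

Section 2 states the univariate results and Section 3 treats regression. Appendix A lists the published results that we use. Appendix B computes the bounds, and Appendices C–E contain the proofs.

## 2 Univariate Models

Throughout, $x\mid b\sim N(0,1/b)$, $x\ne0$ and $G\equiv x^2/2$. Gamma and Inverse-Gamma (IG) distributions are given by shape and rate. If $\boldsymbol c$ denotes all the auxiliary variables, including $b$, define

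$$\log\underline p(x)\equiv\sup_q E_q\{\log p(x,\boldsymbol c)-\log q(\boldsymbol c)\}.$$

The supremum is over fully factorized densities for which the expectations involved are finite. The maximizer is $q^*$, and $\mu_{q(b)}$ is the mean of $b$ under $q^*$.

### 2.1 Horseshoe Distribution and Gamma Chains

For $k\ge1$ and $\alpha_0,\dots,\alpha_k>0$, consider

$$b=c_0,\qquad c_j\mid c_{j+1}\sim\text{Gamma}(\alpha_j,c_{j+1}),\quad 0\le j\le k,\qquad c_{k+1}\equiv1. \tag{2}$$

With all shapes equal to $\frac12$, the case $k=1$ is Model III for the Horseshoe. The case $k=3$ gives the Horseshoe+ prior of Bhadra *et al.* (2017).

**Theorem 1.** *For model (2) there are $[0,\infty]$-valued random variables $T_0,\dots,T_{k-1}$, independent of each other and of $(x,\boldsymbol c)$, such that the event*

$$\mathcal E=\{c_j<T_j\ \text{for all}\ 0\le j<k\}$$

*satisfies, for every $x\neq0$,*

$$\underline p(x)=p(x)\,P(\mathcal E\mid x),\qquad \mu_{q(b)}=E(b\mid x,\mathcal E). \tag{3}$$

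*In particular, $\mathrm{KL}\{q^*\,\|\,p(\cdot\mid x)\}=-\log P(\mathcal E\mid x)$.*

The thresholds do not depend on $x$. The theorem does not say that $q^*(b)$ equals $p(b\mid x,\mathcal E)$. It says that the bound and the mean are exact for the conditioned model, and these are the only quantities that the rest of an MFVB algorithm uses.

For the Horseshoe everything is explicit (Appendix C.4). Put $w=(\sqrt{x^2+8}-|x|)^2/8$, and let $I_n$ be the modified Bessel function of the first kind. Then

$$\underline p(x)=\frac{we^w}{\sqrt{2\pi^3}},\qquad P(T_0>b)=\frac{1+b}{b}\,e^{-2b}\sum_{n=1}^\infty\frac{n\,I_n(2b)}{(n-1)!}, \tag{4}$$

$$P(\mathcal E)=\pi^{-3/2}\Big(e+\int_0^1e^{u^2}du\Big)=0.7508\ldots \tag{5}$$

Model III therefore discards about a quarter of the Horseshoe prior, preferentially where the precision is large. The discarded part includes the pole, since $\underline p$ is bounded.

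### 2.2 Normal-Exponential-Gamma Distribution

For $a,\lambda>0$, consider

$$b\mid c\sim\text{IG}(a,c),\qquad c\sim\text{Gamma}(\lambda,1). \tag{6}$$

This is the hierarchy of Armagan, Dunson & Clyde (2011). The case $a=1$ is Model III for the NEG distribution, and $a=\lambda=\frac12$ is a second representation of the Horseshoe.

**Theorem 2.** *For model (6) there is a unique continuous function $h>0$ such that*

$$\underline p(x)=\int_0^\infty p(x\mid b)\,p(b)\,h(b)\,db,\qquad x\ne0.$$

*(a) If $a\le1$, then $h$ is nondecreasing and $h\le1$. Hence (3) holds with $\mathcal E=\{b>T\}$, for a $[0,\infty]$-valued $T$ independent of $(x,b,c)$.*

*(b) If $a>1$, then $h$ is not monotone. Hence (3) holds for no event $\{b>T\}$ or $\{b<T\}$ with $T$ independent of $(x,b,c)$.*

Model (6) has the same marginal prior as (2) with $k=1$ and $(\alpha_0,\alpha_1)=(\lambda,a)$. For $a\le1$, the two representations truncate this prior from opposite ends, so that

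$$\mu_{q(b)}\text{ under (2)}\ \le\ E(b\mid x)\ \le\ \mu_{q(b)}\text{ under (6)}.$$

The Kullback–Leibler error is correspondingly nonincreasing in $|x|$ for the first representation and nondecreasing for the second. This holds because $b\mid x$ decreases stochastically with $|x|$. The reversal agrees with the opposite shifts in Figures 3 and 7 of Neville *et al.* (2014).

### 2.3 Generalized Double Pareto Distribution

Here Model III is

$$b\mid c\sim\text{IG}(1,\tfrac12c^2),\qquad c\sim\text{Gamma}(\lambda,\lambda). \tag{7}$$

**Theorem 3.** *For model (7) with any $\lambda>0$, there is a measure $M$ on $(0,\infty)$, of mass at most one, such that $\underline p(x)=\int p(x\mid b)\,M(db)$ for all $x\neq0$.*

We have not determined whether $M$ is a truncation of the law of $b$.

### 2.4 Conclusion

In all three families, Model III gives the exact bound and update for another normal scale mixture, up to a constant factor in the bound. For the Horseshoe it acts as a random ceiling on the local precision. For the NEG distribution it acts as a random floor.

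## 3 Implications for Sparse Signal Regression

Let $p(\boldsymbol y\mid\boldsymbol\beta,\theta)$ be any likelihood, and let $\beta_i\mid\sigma,b_i\sim N(0,\sigma^2/b_i)$ for $1\le i\le p$. Give each $b_i$ an independent copy of (2), or of (6) with $a\le1$. Give $(\sigma,\theta)$ a proper prior, independent of the auxiliary variables.

Write $\xi=(\boldsymbol\beta,\sigma,\theta)$. Let $\mathcal E_1,\dots,\mathcal E_p$ be the events from Section 2, with common probability $\varpi$, and let $\mathcal E_*$ be their intersection. For a density $q(\xi)$ with finite relevant expectations, define two log lower bounds:

- $\mathcal L^{\rm III}(q)$ is the bound after optimizing a separate factor for each auxiliary variable.
- $\mathcal L^{\rm II}_{\mathcal E}(q)$ is the bound for the model with priors $p(b_i\mid\mathcal E_i)$, after optimizing the factors $q(b_i)$.

**Corollary 1.** *For every such $q(\xi)$,*

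$$\mathcal L^{\rm III}(q)=\mathcal L^{\rm II}_{\mathcal E}(q)+p\log\varpi\ \le\ \log\{p(\boldsymbol y)P(\mathcal E_*\mid\boldsymbol y)\}.$$

*Thus the two objectives have the same stationary points and maximizers over any family of densities $q(\xi)$. If $\boldsymbol y$ is drawn from the prior predictive distribution and $u>0$, then with probability at least $1-e^{-u}$,*

$$\log p(\boldsymbol y)-\sup_q\mathcal L^{\rm III}(q)\ \ge\ p\log(1/\varpi)-u.$$

*Proof.* Put $G_i=\frac12E_q(\beta_i^2/\sigma^2)$. Both bounds contain $E_q\log\{p(\boldsymbol y\mid\boldsymbol\beta,\theta)\,p(\sigma,\theta)\,\sigma^{-p}/q(\xi)\}$. The remaining terms of $\mathcal L^{\rm III}$ are $\sum_i\log\underline p(\sqrt{2G_i})$. Those of $\mathcal L^{\rm II}_{\mathcal E}$ are

$$\sum_i\log\int_0^\infty\sqrt{b/(2\pi)}\;e^{-G_ib}\,p(b\mid\mathcal E_i)\,db,$$

which equals $\sum_i\log\{\underline p(\sqrt{2G_i})/\varpi\}$ by (3). The inequality is $\mathcal L^{\rm II}_{\mathcal E}\le\log p(\boldsymbol y\mid\mathcal E_*)$. The last claim is Markov's inequality, since $E\{P(\mathcal E_*\mid\boldsymbol y)\}=\varpi^p$. ∎

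For the Horseshoe in representation (2), equation (5) gives $\log(1/\varpi)>0.286$. The Model III bound thus contains a fixed penalty of this size per coefficient, whatever the design. This matters when bounds for models of different sizes are compared.

## Appendix A: Background

### A.1 Stieltjes and complete Bernstein functions

Let $\mathcal S$ be the class of nonzero finite functions on $(0,\infty)$ of the form

$$g(t)=d+\int_{[0,\infty)}\frac{U(dz)}{t+z},$$

with $d\ge0$ and $U$ a positive measure. Let $\mathcal B=\{t\,g(t):g\in\mathcal S\}$. Members of $\mathcal S$ are completely monotone, and members of $\mathcal B$ are nondecreasing and concave.

**Result 1** (Schilling, Song & Vondraček, 2012, Chapters 2, 6 and 7).

(a) Both classes are closed under sums, geometric means and finite nonzero pointwise limits.

(b) The statements $\varphi\in\mathcal B$, $1/\varphi\in\mathcal S$, $t/\varphi(t)\in\mathcal B$ and $\varphi(1/t)\in\mathcal S$ are equivalent.

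(c) $\mathcal B\circ\mathcal B\subset\mathcal B$, $\mathcal S\circ\mathcal S\subset\mathcal B$ and $\mathcal S\circ\mathcal B\subset\mathcal S$.

(d) A positive function is in $\mathcal B$ if it extends holomorphically to $\mathbb C\setminus(-\infty,0]$ with nonnegative imaginary part in the upper half-plane.

### A.2 Generalized gamma convolutions

For $d\ge0$ and a measure $U$ on $(0,\infty)$, the function $\exp\{-dt-\int\log(1+t/z)\,U(dz)\}$ is the Laplace transform of a probability law whenever the integral is finite. This law is a *generalized gamma convolution* (GGC), with drift $d$ and *Thorin measure* $U$. The drift is the left endpoint of the support. We write $\gamma_A$ for a Gamma$(A,1)$ variable.

**Result 2** (Bondesson, 1992, Chapters 4 and 5; for (a) see also James, Roynette & Yor, 2008).

(a) A GGC with zero drift and finite Thorin mass $A>0$ is the law of $\gamma_AD$, for some $D>0$ independent of $\gamma_A$.

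(b) The square of a Gamma variable is a GGC, and so is the product of two independent Gamma variables.

Define $S(A)\equiv\Gamma(A)(e/A)^A$. This function is decreasing, because $\Gamma'(A)/\Gamma(A)<\log A$.

In case (a), the density $f$ satisfies $xf(x)=E\varphi(x/D)$, where $\varphi(u)=u^Ae^{-u}/\Gamma(A)$. Hence $f$ is positive and continuously differentiable, and

$$xf(x)\le\frac1{S(A)},\qquad \lim_{x\downarrow0}xf(x)=0,\qquad\int_0^\infty|(xf)'|\,dx<\infty. \tag{8}$$

### A.3 Bessel functions

**Result 3.** Let $\nu\ge0$ and $N(z)\equiv1/[\pi^2\{J_\nu^2(2\sqrt z)+Y_\nu^2(2\sqrt z)\}]$.

(a) (Grosswald, 1976; Ismail, 1977.) For $s>0$,

$$\frac{\sqrt s\,K_{\nu-1}(2\sqrt s)}{K_\nu(2\sqrt s)}=\int_0^\infty\frac{s}{s+z}\,\frac{N(z)}z\,dz.$$

(b) (Watson, 1944, §13.73.) The function $N$ is increasing, with $N(0+)=0$.

(c) (Watson, 1944, §7.3.) For $w>0$,

$$K_\nu(w)=\sqrt{\pi/(2w)}\;e^{-w}\,E\{1+\gamma_{\nu+1/2}/(2w)\}^{\nu-1/2}.$$

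## Appendix B: Mean Field Variational Bayes Derivations

Let $q$ be a density on $(0,\infty)$ with mean $m$. Nonnegativity of its Kullback–Leibler divergence from Gamma$(A,A/m)$ gives

$$E_q\{(A-1)\log c-\log q(c)\}\le\log\{S(A)\,m^A\}, \tag{9}$$

with equality exactly at that Gamma density. Below, $C$ denotes a model's normalizing constant.

### B.1 Gamma chains

Put $\alpha_{-1}=\frac12$ and $A_j=\alpha_{j-1}+\alpha_j$. Under (2),

$$p(x,\boldsymbol c)=C\,e^{-Gc_0}\prod_{j=0}^kc_j^{A_j-1}e^{-c_jc_{j+1}}. \tag{10}$$

Apply (9) to each factor of $q$, then maximize over the means, starting with the last. This gives $\underline p(x)=CZ_0(G)$, where

$$Z_{k+1}(t)=e^{-t},\qquad Z_j(t)=S(A_j)\sup_{m>0}m^{A_j}Z_{j+1}(m)e^{-tm}. \tag{11}$$

The maximizer in $Z_0(G)$ is $\mu_{q(b)}$.

### B.2 Inverse-Gamma–Gamma hierarchies

Put $\nu=a-\frac12$, $A=\lambda+\frac12$ and $B=A+\nu$. Under (6),

$$p(x,b,c)=C\,b^{-\nu-1}c^{B-1}e^{-Gb-c/b-c}.$$

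Integrating out $c$ gives $p(x)=CZ_{\rm ex}(G)$, where $Z_{\rm ex}$ is the Laplace transform of

$$f_{\rm ex}(b)=\Gamma(B)\,b^{A-1}(1+b)^{-B}.$$

Define

$$L(s)\equiv\int_0^\infty u^{-\nu-1}e^{-su-1/u}\,du=2s^{\nu/2}K_\nu(2\sqrt s).$$

If $q(c)$ has mean $m$, the optimal $q(b)$ is proportional to $b^{-\nu-1}e^{-Gb-m/b}$, with normalizing constant $m^{-\nu}L(Gm)$. By (9), $\underline p(x)=CZ(G)$, where

$$Z(G)=S(B)\sup_{m>0}m^Ae^{-m}L(Gm)=S(B)\,G^{-A}\sup_{s>0}s^AL(s)e^{-s/G}. \tag{12}$$

At the maximizer, $\mu_{q(b)}=-mL'(Gm)/L(Gm)$.

## Appendix C: Proof of Theorem 1

### C.1 A density inequality

**Lemma 1.** *Let $X$ be a GGC with zero drift, finite Thorin mass $A>0$, finite mean $\mu$ and density $f$. Then $xf(x)$ is nonincreasing on $[\mu,\infty)$.*

*Proof. Reduction.* The claim says that the distribution function of $\log X$ is concave on $[\log\mu,\infty)$. This property passes to weak limits. Restrict the Thorin measure to $(0,n]$ and round $z$ up to a multiple of $1/n$. The resulting laws converge to that of $X$ and have means at most $\mu$. We may therefore assume that $X=\sum_i\gamma_{a_i}/z_i$ is a finite sum of independent terms.

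Given $x\ge\mu$, choose $t_0\in(-\min z_i,0]$ with $\sum_i a_i/(z_i+t_0)=x$. The density $f_0(u)\propto e^{-t_0u}f(u)$ is of the same type and has mean $x$. Moreover, $(\log xf)'=t_0+(\log xf_0)'$. So it suffices to prove $(xf)'(\mu)\le0$ for all such finite sums.

*Inversion.* Put

$$\Phi(t)=\sum_ia_i\log(1+t/z_i),\qquad g=\Phi',\qquad r(t)=\Phi(t)-\mu t.$$

The Laplace transform of $xf(x)$ is $ge^{-\Phi}$. It is $O(|t|^{-1-A})$ at infinity in $|\arg t|\le3\pi/4$. Bend the inversion contour onto the rays $\arg t=\pm3\pi/4$ and differentiate in $x$. This gives

$$(xf)'(\mu)=\frac1\pi\,\mathrm{Im}\int_{\arg t=3\pi/4}t\,g(t)\,e^{-r(t)}\,dt. \tag{13}$$

*Change of contour.* We move to the path of steepest descent, as in Daniels (1954). For $t=u+iv$ with $v>0$,

$$\mathrm{Im}\,r(t)=\sum_ia_i\arg(z_i+t)-\mu v.$$

The sum decreases from $\pi A$ to $0$ as $u$ increases, with derivative $\mathrm{Im}\,g<0$. So for each $0<v<\pi A/\mu$ there is a unique $u(v)$ at which $r$ is real, and $u(v)$ is smooth.

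As $v\uparrow\pi A/\mu$, we have $u(v)\to-\infty$. As $v\downarrow0$, we have $u(v)\to0$, because $v^{-1}\mathrm{Im}\,r(u+iv)\to g(u)-\mu$, which changes sign at $u=0$.

By Cauchy's theorem, the ray in (13) may be replaced by the curve $t(v)=u(v)+iv$, with the integral taken as improper. Indeed, the integrand is bounded near $0$. At the far end, the vertical segment joining $t(v)$ to the ray contributes $O(|u|e^{\mu u})\to0$.

Along the curve, $t'(v)=(dr/dv)/(g-\mu)$. Since $\mathrm{Im}\,t'(v)=1$ and $\mathrm{Im}\{1/(g-\mu)\}>0$, we have $dr/dv>0$. Therefore

$$(xf)'(\mu)=-\frac1\pi\int_0^{\pi A/\mu}\mathrm{Im}\Big\{\frac{tg}{\mu-g}\Big\}\,e^{-r}\,\frac{dr}{dv}\,dv.$$

*Sign.* Put $W_j=\sum_ia_iz_i^j/|z_i+t|^2$. Since $\mu-g=t\sum_ia_i/\{z_i(z_i+t)\}$,

$$\frac{tg}{\mu-g}=\frac{W_1+W_0\bar t}{W_0+W_{-1}\bar t}.$$

The imaginary part has the sign of $v(W_1W_{-1}-W_0^2)$. This is nonnegative by the Cauchy–Schwarz inequality. ∎

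### C.2 One level of the hierarchy

**Lemma 2.** *Let $L>0$ satisfy $g\equiv-L'/L\in\mathcal S$. Let $\rho$ and $\kappa$ be the limits of $bg(b)$ at $0$ and $\infty$. For $A>\rho$ and $t>0$, put*

$$Z(t)=S(A)\sup_{b>0}b^AL(b)e^{-tb}.$$

*(a) The maximizer $m(t)$ is unique, and $m=-Z'/Z\in\mathcal S$. The limits of $t\,m(t)$ at $0$ and $\infty$ are $\max(0,A-\kappa)$ and $A-\rho$.*

*(b) There is a continuous nonincreasing $h:(0,\infty)\to(0,1]$ such that*

$$Z(t)=\int_0^\infty b^{A-1}L(b)\,h(b)\,e^{-tb}\,db.$$

*Proof of (a).* The stationarity condition is

$$tm+mg(m)=A. \tag{14}$$

Its left side increases strictly in $m$, from $\rho$ to $\infty$. So the maximizer is unique, smooth and decreasing in $t$, and differentiation gives $-Z'/Z=m$.

As $t\to\infty$, we have $m\le A/t\to0$, so $tm\to A-\rho$. As $t\downarrow0$, either $m\to\infty$ and $tm\to A-\kappa\ge0$, or $m$ stays bounded, $tm\to0$ and $A\le\kappa$.

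Now set $m_0=A/t$ and $m_{n+1}=A/\{t+g(m_n)\}$. The iteration map is increasing, and $m\le m_1\le m_0$. So $m_n$ decreases to the unique solution of (14). By Result 1, each $m_n$ is in $\mathcal S$, and hence so is $m$. Thus

$$m(t)=\int\frac{U(dz)}{t+z},\qquad U([0,\infty))=A-\rho. \tag{15}$$

*Proof of (b).* Put $\ell(b)=A\log b+\log L(b)$, and let $U_g$ be the measure representing $g$. Then

$$b^2\ell''(b)=-A+\int\frac{b^2}{(b+z)^2}\,U_g(dz).$$

This is nondecreasing in $b$, with limit $\rho-A<0$ at $0$. Hence there is $b_*\in(0,\infty]$ such that $\ell''<0$ on $(0,b_*)$ and $\ell''\ge0$ on $[b_*,\infty)$.

Let $t_*=\inf\ell'$, which is finite and nonpositive. The function $\ell'$ maps $(0,b_*)$ onto $(t_*,\infty)$. Its inverse is real-analytic and extends $m$.

It follows that $U$ is supported on $[-t_*,\infty)$. Otherwise, with $z_0=\min\mathrm{supp}\,U<-t_*$, the integral (15) would continue analytically, with real values, through $-z_0$. Stieltjes inversion would then give $U$ no mass near $z_0$, a contradiction. So (15) holds for all $t>t_*$.

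Extend $Z$ to $t>t_*$ by $Z(t)=S(A)\exp\{\ell(m(t))-tm(t)\}$. We still have $-Z'/Z=m$, and therefore

$$\frac{Z(t+s)}{Z(t)}=\exp\Big\{-\int\log\Big(1+\frac s{t+z}\Big)U(dz)\Big\},\qquad s\ge0.$$

This is the Laplace transform of a GGC with zero drift, Thorin mass $A-\rho$ and mean $m(t)$. Call its density $f_t$. By uniqueness of Laplace transforms,

$$f(b)\equiv Z(t)e^{tb}f_t(b)$$

does not depend on $t$, and its Laplace transform is $Z$. Define $h(b)=bf(b)e^{-\ell(b)}$, which gives the required representation.

By Lemma 1,

$$(\log bf)'(b)\le t\qquad\text{whenever }t>t_*\text{ and }b\ge m(t). \tag{16}$$

For $b<b_*$, take $t=\ell'(b)$, so that $m(t)=b$. Then (16) gives $(\log h)'(b)\le0$. Also, by (8),

$$h(b)=S(A)\,bf_t(b)\le S(A)/S(A-\rho)\le1.$$

For $b\ge b_*$, (16) holds for every $t>t_*$. Hence $(\log bf)'(b)\le t_*\le\ell'(b)$. So $h$ is nonincreasing everywhere, and $h\le1$. ∎

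### C.3 Completion of the proof

Let $\rho_j$ and $\kappa_j$ be the limits of $-tZ_j'/Z_j$ at $0$ and $\infty$, with $Z_j$ as in (11). We show by downward induction that

$$-Z_j'/Z_j\in\mathcal S,\qquad\rho_j<\alpha_{j-1}<\kappa_j.$$

This holds for $j=k+1$, where $\rho_{k+1}=0$ and $\kappa_{k+1}=\infty$. If it holds for $j+1$, then $\rho_{j+1}<\alpha_j<A_j$, so Lemma 2 applies with $L=Z_{j+1}$. It gives $-Z_j'/Z_j\in\mathcal S$ and

$$\kappa_j=A_j-\rho_{j+1}>\alpha_{j-1},\qquad\rho_j=\max(0,A_j-\kappa_{j+1})<\alpha_{j-1}.$$

Lemma 2(b) also supplies continuous nonincreasing functions $h_j\le1$ with

$$Z_j(t)=\int_0^\infty c^{A_j-1}h_j(c)\,Z_{j+1}(c)\,e^{-tc}\,dc.$$

Direct calculation gives $Z_k(t)=\Gamma(A_k)(1+t)^{-A_k}$, so $h_k\equiv1$. Substituting successively and comparing with (10),

$$\underline p(x)=\int p(x,\boldsymbol c)\prod_{j<k}h_j(c_j)\,d\boldsymbol c.$$

Choose independent $T_j$ with $P(T_j>c)=h_j(c)$. This proves the first identity in (3). Applying $-\frac d{dG}\log$ to both sides gives the second, by Lemma 2(a). ∎

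### C.4 The Horseshoe formulae

Here $A_0=A_1=1$, $C=(2\pi^3)^{-1/2}$ and $Z_1(t)=1/(1+t)$. Equation (14) becomes $Gm(1+m)=1$, so $m=g^{\rm III}(G)$.

With $w=m/(1+m)$, we have $Gm=1-w$ and $G+2=w+1/w$. Hence $Z_0(G)=we^w$. Expanding in powers of $w$ and using the standard transform

$$w^n=\int_0^\infty e^{-(G+2)b}\,n\,I_n(2b)\,\frac{db}b$$

gives (4). The substitution $|x|=\sqrt2\,(w^{-1/2}-w^{1/2})$ gives

$$P(\mathcal E)=\int\underline p(x)\,dx=\pi^{-3/2}\int_0^1(w^{-1/2}+w^{1/2})e^w\,dw,$$

which is (5).

## Appendix D: Proof of Theorem 2

We use the notation of Appendix B.2, and put

$$\psi(s)=-sL'(s)/L(s),\qquad\Lambda(s)=s\psi'(s).$$

For $\nu\ge0$, $\psi$ is the function in Result 3(a). Since $K_\nu=K_{-\nu}$, for $\nu<0$ we have $\psi_\nu=|\nu|+\psi_{|\nu|}$. In all cases, therefore,

$$\psi\in\mathcal B,\qquad\psi(0+)=\max(0,-\nu)<A,\qquad\psi(\infty)=\infty.$$

Integration by parts gives $sL''+(1-\nu)L'=L$, which is equivalent to

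$$\psi^2+\nu\psi=\Lambda+s. \tag{17}$$

**Lemma 3.** *If $|\nu|\le\frac12$, then $\Lambda$ and $\Lambda^2$ are in $\mathcal B$.*

*Proof.* The function $\Lambda$ is even in $\nu$, and equals $\frac12\sqrt s$ when $\nu=\frac12$. So take $0\le\nu<\frac12$. By Results 3(a) and 3(b) and Tonelli's theorem,

$$\Lambda(s)=\int_0^\infty\frac{sN(z)}{(s+z)^2}\,dz=\int_0^\infty\frac s{s+z}\,dN(z).$$

Hence $\Lambda\in\mathcal B$, and $\mathrm{Im}\,\Lambda>0$ in the upper half-plane.

The expectation in Result 3(c) equals $E\exp\{-\gamma_{1/2+\nu}\gamma_{1/2-\nu}/(2w)\}$, with independent Gamma variables. By Result 2(b), their product is a GGC with zero drift and some Thorin measure $V$. Writing $\zeta=4z\sqrt s$,

$$\log L(s)=\text{const}+(\tfrac\nu2-\tfrac14)\log s-2\sqrt s-\int\log(1+1/\zeta)\,V(dz).$$

Applying $-(s\frac d{ds})^2$ gives

$$\Lambda(s)=\frac{\sqrt s}2+\frac14\int\frac{V(dz)}{2+\zeta+1/\zeta}.$$

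This identity extends to $\mathbb C\setminus(-\infty,0]$, where $\mathrm{Re}\,\zeta>0$ and so $\mathrm{Re}\,\Lambda>0$. Thus $\Lambda$ maps the upper half-plane into the first quadrant. Result 1(d) gives $\Lambda^2\in\mathcal B$. ∎

### D.1 Existence of $h$

Apply Lemma 2(a) to the last supremum in (12), with $t=1/G$. By Result 1(b), its maximizer $s=s(G)$ is in $\mathcal B$. Put $m=s/G$ and $y=\psi(s)$, so that $y\in\mathcal B$ as a function of $G$. Stationarity and differentiation of (12) give

$$m+y=A,\qquad-Z'/Z=y/G=\mu_{q(b)}.$$

The limits in Lemma 2(a) give $m\to0$ as $G\to\infty$, and $m\to A-\psi(0+)$ as $G\downarrow0$.

Thus $-Z'/Z\in\mathcal S$, with no constant term and with representing measure of mass $A$. As in the proof of Lemma 2(b), $Z$ is the Laplace transform of a function $f$. For each $t>0$, $e^{-tb}f(b)$ is proportional to a GGC density satisfying (8). Set $h=f/f_{\rm ex}$. Uniqueness of $h$ follows from uniqueness of Laplace transforms.

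### D.2 The sign of $h'$

Direct differentiation gives

$$b(1+b)f\,\frac{h'}h=(1+b)(bf)'-Af+\nu bf\equiv\Delta(b).$$

By (8), the Laplace transforms of $bf$, $(bf)'$ and $b(bf)'$ exist and equal $yZ/G$, $yZ$ and $(y^2/G-y')Z$, respectively. So the transform of $\Delta$ is $ZR$, where

$$R=y-A+\frac{y^2+\nu y}G-y'=\frac{\Lambda(s)}G-y'.$$

The second equality uses (17) and $s/G=A-y$.

Differentiating $y=\psi(s)$ with $s=G(A-y)$ gives $y'=\Lambda(s)(m-Gy')/s$. Hence $y'=\Lambda m/\{G(m+\Lambda)\}$, and

$$\frac1R=\frac s{\Lambda(s)^2}+\frac G{\Lambda(s)}. \tag{18}$$

### D.3 The case $a\le1$

Here $|\nu|\le\frac12$. By Lemma 3 and Results 1(b) and 1(c), both terms in (18) are in $\mathcal B$ as functions of $G$. Thus $R\in\mathcal S$, and $ZR$ is completely monotone. Bernstein's theorem and uniqueness of Laplace transforms give $\Delta\ge0$. So $h$ is nondecreasing.

It remains to bound $h(\infty)$. If $\nu\le0$, then $f_{\rm ex}$ is not integrable at infinity, and therefore

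$$h(\infty)=\lim_{G\downarrow0}Z(G)/Z_{\rm ex}(G)\le1,$$

because $\underline p\le p$.

If $0<\nu\le\frac12$, then $bf_{\rm ex}$ is not integrable at infinity, so $h(\infty)=\lim_{G\downarrow0}Z'(G)/Z_{\rm ex}'(G)$. As $G\downarrow0$, we have $m\to A$ and $-L'(s)\sim\Gamma(1-\nu)s^{\nu-1}$. Consequently

$$-Z'(G)=-S(B)\,m^{A+1}e^{-m}L'(Gm)\sim S(B)A^Be^{-A}\,\Gamma(1-\nu)G^{\nu-1},$$

while $-Z_{\rm ex}'(G)\sim\Gamma(B)\Gamma(1-\nu)G^{\nu-1}$. Hence

$$h(\infty)=(1-\nu/B)^Be^\nu<1.$$

Choosing $T$ with $P(T<b)=h(b)$ proves the first identity in (3). The second follows from $-Z'/Z=\mu_{q(b)}$.

### D.4 The case $a>1$

Here $\nu>\frac12$. We have $L(0+)=\Gamma(\nu)$ and, by dominated convergence as $s\downarrow0$,

$$-\sqrt s\,L'(s)=\int_0^\infty\sqrt{su}\,e^{-su}\,u^{-\nu-1/2}e^{-1/u}\,du\to0.$$

So $\psi(s)^2/s\to0$. Concavity gives $\Lambda\le\psi$. Since $s\le AG$, (18) now yields

$$0<R\le\psi(s)^2/s\to0\qquad\text{as }G\downarrow0.$$

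Also $Z\le Z_{\rm ex}(0)<\infty$. The Laplace transform of $\Delta$ is therefore positive and tends to zero as $G\downarrow0$. This is impossible if $\Delta\ge0$ everywhere, and also if $\Delta\le0$ everywhere. So $h$ is not monotone. A one-sided independent truncation would produce a monotone $h$, and is excluded by uniqueness. ∎

## Appendix E: Proof of Theorem 3

Let $W=c^2/2$, and let $p_1$ be the Gamma$(\lambda+2,\lambda)$ density. Under (7),

$$p(x,b,c)=C\,b^{-3/2}e^{-Gb-W/b}\,p_1(c).$$

Put $L(t)=E_{p_1}e^{-tW}$ and $g=-L'/L$. By Result 2(b), $g\in\mathcal S$. It decreases strictly from $g(0)<\infty$ to $0$. Also $tg(t)$ increases to $(\lambda+2)/2$, because the density of $W$ is of order $W^{\lambda/2}$ at zero.

If $E_qW=m$, optimizing over $q(b)$ leaves

$$\text{const}-\tfrac12\log m-2\sqrt{Gm}-\mathrm{KL}\{q(c)\,\|\,p_1\}.$$

Any choice with $m>g(0)$ is inferior to $q(c)=p_1$. For $m=g(t)$ with $t\ge0$, the divergence is minimized by $q(c)\propto e^{-tW}p_1(c)$, with value $-tm-\log L(t)$. The derivative in $t$ of the resulting objective is

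$$\frac{g'(t)}{\sqrt{g(t)}}\left\{\frac{tg(t)-\frac12}{\sqrt{g(t)}}-\sqrt G\right\}.$$

The first term in braces is initially negative. Once it is positive, it has positive derivative and increases to infinity. So the maximizer is unique and smooth in $G$, and $m=m(G)$ is the unique positive solution of

$$m=g\Big(\sqrt{G/m}+\frac1{2m}\Big).$$

The right side increases with $m$. Iterating it from the constant $g(0)$ gives a sequence that decreases to $m(G)$. By Result 1, every iterate is in $\mathcal S$, and so $m\in\mathcal S$. Therefore

$$-\frac d{dG}\log\underline p=\sqrt{m/G}\in\mathcal S,$$

and $\underline p$ is completely monotone in $G$.

By Bernstein's theorem, $\underline p(x)=\int e^{-Gb}M_0(db)$ for a measure $M_0$ on $[0,\infty)$. This measure has no atom at zero, since $\underline p(x)\le p(x)\to0$ as $|x|\to\infty$. Take $M(db)=\sqrt{2\pi/b}\,M_0(db)$. Its total mass is $\int\underline p(x)\,dx\le1$. ∎

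## References

Armagan, A., Dunson, D.B. & Clyde, M. (2011). Generalized beta mixtures of Gaussians. *Advances in Neural Information Processing Systems*, **24**, 523–531.

Belinschi, S.T. & Bercovici, H. (2007). A new approach to subordination results in free probability. *Journal d'Analyse Mathématique*, **101**, 357–365.

Bhadra, A., Datta, J., Polson, N.G. & Willard, B. (2017). The horseshoe+ estimator of ultra-sparse signals. *Bayesian Analysis*, **12**, 1105–1131.

Bondesson, L. (1992). *Generalized Gamma Convolutions and Related Classes of Distributions and Densities*. New York: Springer.

Daniels, H.E. (1954). Saddlepoint approximations in statistics. *Annals of Mathematical Statistics*, **25**, 631–650.

Grosswald, E. (1976). The Student t-distribution of any degree of freedom is infinitely divisible. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, **36**, 103–109.

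Han, S., Liao, X., Dunson, D.B. & Carin, L. (2016). Variational Gaussian copula inference. *Proceedings of the 19th International Conference on Artificial Intelligence and Statistics*. arXiv:1506.05860.

Ismail, M.E.H. (1977). Bessel functions and the infinite divisibility of the Student t-distribution. *Annals of Probability*, **5**, 582–585.

James, L.F., Roynette, B. & Yor, M. (2008). Generalized gamma convolutions, Dirichlet means, Thorin measures, with explicit examples. *Probability Surveys*, **5**, 346–415.

Letac, G. (2022). Duality for real and multivariate exponential families. *Journal of Multivariate Analysis*, **188**. arXiv:2104.05510.

Marchenko, V.A. & Pastur, L.A. (1967). Distribution of eigenvalues for some sets of random matrices. *Mathematics of the USSR-Sbornik*, **1**, 457–483.

Neville, S.E., Ormerod, J.T. & Wand, M.P. (2014). Mean field variational Bayes for continuous sparse signal shrinkage: pitfalls and remedies. *Electronic Journal of Statistics*, **8**, 1113–1151.

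Palmer, J.A., Wipf, D.P., Kreutz-Delgado, K. & Rao, B.D. (2006). Variational EM algorithms for non-Gaussian latent variable models. *Advances in Neural Information Processing Systems*, **18**.

Schilling, R.L., Song, R. & Vondraček, Z. (2012). *Bernstein Functions: Theory and Applications*, 2nd Edition. Berlin: De Gruyter.

Silverstein, J.W. & Choi, S.-I. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. *Journal of Multivariate Analysis*, **54**, 295–309.

Watson, G.N. (1944). *A Treatise on the Theory of Bessel Functions*, 2nd Edition. Cambridge: Cambridge University Press.

Wipf, D.P., Rao, B.D. & Nagarajan, S. (2011). Latent variable Bayesian models for promoting sparsity. *IEEE Transactions on Information Theory*, **57**, 6236–6255.

Yahata, K. (2026). Legendre duality for simple quadratic natural exponential families. arXiv:2612.46689.
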